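# THE PRECISION COST OF FIBER SAMPLING FOR (H-)TUCKER TENSORS WITH RANDOM FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiber sampling computes the factors of a Tucker decomposition without assembling any matricization. Iannacito, Portaro, Palitta, Arlandini, and Brandoni tested their sampling algorithm, Sub-R-HOSVD, on exactly low-rank tensors with random orthonormal factors. They observed that its error hardly changes as the order $d$ goes from 4 to 8, and they asked for a finite precision analysis.

We give this analysis for tensors of the same kind as $d\to\infty$. The rank $r\ge2$ and the mode size $n\ge2r-1$ are fixed, and the sketch has at most $n-2$ columns. With unit roundoff $u$ and between $C\log d$ and $e^{o(d)}$ fibers per mode, the relative error on the worst core is $\min\{1,u\lambda_r^d\}$ up to a factor $e^{o(d)}$. The constant $\lambda_r$ is explicit, with $\lambda_2=\sqrt2$ and $\lambda_r\to1.887\ldots$ as $r\to\infty$. No algorithm that reads $e^{o(d)}$ entries of the rounded tensor has a better rate, even if it samples adaptively and computes exactly. Each mode therefore costs $\log_2\lambda_r$ bits. The lower bound extends to the H-Tucker variant of Sub-R-HOSVD on tensors of bounded hierarchical rank. For Gaussian cores and a fixed number of fibers, Sub-R-HOSVD still loses about $\sqrt d$ bits, and rescaling the fibers reduces this loss to $O(\log d)$.

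## 1. Introduction

The Tucker format represents an order-$d$ tensor as
$$\mathcal X=(U_1,\dots,U_d)\,\mathcal S,\tag{1.1}$$
where a small core $\mathcal S$ is multiplied along each mode $k$ by a factor $U_k$. The HOSVD [10] obtains the factors from the $d$ matricizations of $\mathcal X$, and the H-Tucker decomposition [11] applies the same idea along a tree. Every matricization is as large as $\mathcal X$, so it is attractive to work with a few of its columns, that is, with a few fibers. In exact arithmetic, uniform sampling is known to succeed under coherence assumptions [5, 15].

The Sub-R-HOSVD algorithm of [15] applies a randomized range-finder to uniformly sampled fibers, independently in each mode. In [15, section 3.3.1] it is tested on tensors (1.1) whose factors are orthonormalized Gaussian matrices, with $n=15$, $r=5$, and $4\le d\le8$. These tensors have exactly the target rank, so the whole error comes from rounding. With as few as 75 fibers per mode the error stays roughly constant, while that of the HOSVD grows with $d$. The authors conjecture that the small size of the sampled matrices is responsible, and they leave the analysis open.

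In this paper we determine how far this observation extends. The small matrices do keep the backward error small. However, on the worst core, sampling amplifies rounding errors at the rate
$$\lambda_r=\Big(\tfrac1r\,e^{\psi(r/2)-\psi(1/2)}\Big)^{1/2}\tag{1.2}$$
per mode, where $\psi$ is the digamma function. For instance, $\log_2\lambda_2=1/2$ and $\log_2\lambda_5\approx0.763$, and the limit as $r\to\infty$ is about $0.916$.

The table lists the number of significand bits needed for a small constant relative error. The factors are random, and $n$, $r$, and the oversampling are fixed as in (2.1) below.

| Core | Method | Bits | Source |
|---|---|---|---|
| worst case | any algorithm reading $e^{o(d)}$ entries | $\ge(1-o(1))\,d\log_2\lambda_r$ | Theorem 3.7 |
| arbitrary | Sub-R-HOSVD, $C\log d$ to $e^{o(d)}$ fibers | $\le(1+o(1))\,d\log_2\lambda_r$ | Theorem 3.4 |
| Gaussian | Sub-R-HOSVD, fixed number of fibers | between $c\sqrt d$ and $C\sqrt{d\log d}$ | Theorems 3.9, 3.10 |
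| Gaussian | the same, with rescaled fibers | $O(\log d)$ | Theorem 3.10 |
| arbitrary | HOSVD with a tree QR reduction | $O(\log d)$ | follows from [18] |

Rounding errors of the randomized range-finder are analyzed in [9], and a mixed-precision HOSVD is studied in [8]. These methods read the whole input. Small-ball probabilities and singular values of random Kronecker and Khatri–Rao products are studied in, e.g., [2, 3, 6, 14]. In those works different columns are independent. Here all fibers are built from the same $n$ rows of each factor, and these rows are dependent. The main step of our upper bound shows that this dependence does not change the exponential rate.

The closest precedent for our lower bound is due to Meyer, Swartworth, and Woodruff [17], from whom we borrow the idea of hiding a random Kronecker vector in a Gaussian background. They treat trace and norm estimation from Kronecker matrix-vector products, under a conditioning assumption on the queries. Our queries are entries of a rounded low-rank tensor. In this model we need no conditioning assumption, and we identify the base of the exponential. To our knowledge, no precision lower bound for fiber sampling was previously available.

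The paper is organized as follows. Section 2 fixes the model and collects known tools. Section 3 proves the upper bound (section 3.1) and the matching lower bound (section 3.2), and then studies the range-finding step (section 3.3). Section 4 treats the H-Tucker format, and section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $D=d-1$, and $\lambda=\lambda_r$. The mode-$k$ matricization of $\mathcal X$ is $X^{(k)}$. Unmarked norms are Euclidean or Frobenius norms. The mode size $n$, the rank $r$, and the oversampling parameter $p$ are fixed and satisfy
$$r\ge2,\qquad p\ge2,\qquad n\ge\max\{2r-1,\;r+p+2\}.\tag{2.1}$$
This includes $n=15$, $r=5$, and $2\le p\le8$. Positive constants $c,C$ depend only on $n,r,p$ and the constant $C_0$ below. They may change from line to line.

### 2.2. Sub-R-HOSVD in floating-point arithmetic

Let $\mathrm{fl}$ denote rounding to the nearest binary number with $b\ge2$ significand bits and unrestricted exponent, and let $u=2^{-b}$. Algorithms have access to the entries of $\mathrm{fl}(\mathcal X)$.

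Given $s\ge r$, Sub-R-HOSVD performs the following steps in each mode $k$.

1. Draw $s$ distinct mode-$k$ fibers uniformly at random and store them in $Y\in\mathbb R^{n\times s}$.
2. Draw a Gaussian $\Omega\in\mathbb R^{s\times(r+p)}$ and compute the thin orthogonal factor $Q$ of $Y\Omega$.
3. Compute the matrix $W$ of the $r$ dominant left singular vectors of $Q^TY$.
4. Return $\widehat U_k=QW$.

Inner products are evaluated by rounding each product and adding the results in any order. The QR and SVD routines are deterministic and normwise backward stable in the usual sense; see, e.g., [13]. Precisely, put
$$\nu=C_0s^{C_0}u$$
for a suitable $C_0\ge1$. If $\nu\le1/2$, a computed product $AB$ has error at most $\nu\|A\|\|B\|$. Likewise, the $Q$ or $W$ computed from a matrix $M$ lies within $\nu$ of an exact one for some $M+E$ with $\|E\|\le\nu\|M\|$.

Let $P_k$ be the orthogonal projector onto the range of $\widehat U_k$. We measure the computed factors by
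$$\mathrm{err}=\|\mathcal X-(P_1,\dots,P_d)\mathcal X\|\,/\,\|\mathcal X\|.$$
This is the error with the best possible core, so our lower bounds hold however the core is computed. As usual,
$$\max_k\|(I-P_k)X^{(k)}\|\;\le\;\mathrm{err}\cdot\|\mathcal X\|\;\le\;\sum_k\|(I-P_k)X^{(k)}\|.\tag{2.2}$$

### 2.3. Test tensors

A *test tensor* is a tensor (1.1) with a nonzero core $\mathcal S\in\mathbb R^{r\times\cdots\times r}$ and independent Haar-distributed factors $U_k\in\mathbb R^{n\times r}$ with orthonormal columns. Such factors result from applying Gram–Schmidt to Gaussian matrices. Probabilities refer to the factors and to the random choices of the algorithm.

By symmetry we work in mode 1. Write row $l$ of $U_j$ as $\rho_j(l)\xi_j(l)^T$, where $\rho_j(l)>0$ and $\|\xi_j(l)\|=\sqrt r$. For $i=(i_2,\dots,i_d)\in[n]^D$, set
$$\rho(i)=\prod_{j=2}^d\rho_j(i_j),\qquad\xi(i)=\bigotimes_{j=2}^d\xi_j(i_j).$$
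The fiber with index $i$ is then
$$y(i)=\rho(i)\,U_1S^{(1)}\xi(i).\tag{2.3}$$
For fixed $i$, the vectors $\xi_j(i_j)$ are independent and uniform on their sphere, so $\mathbb E\,\xi(i)\xi(i)^T=I$. Each $r\rho_j(l)^2$ has the $\mathrm{Beta}(r/2,(n-r)/2)$ law. Since $n\ge r+2$, two distinct rows of $U_j$ have a joint density.

Let $\zeta$ be a coordinate of a uniform vector of norm $\sqrt r$ in $\mathbb R^r$. Then $\zeta^2/r$ has the $\mathrm{Beta}(1/2,(r-1)/2)$ law, and (1.2) says that
$$\mathbb E\log|\zeta|=-\log\lambda_r.$$
Jensen's inequality and $\psi(x)<\log x$ give $1<\lambda_r<\sqrt{2e^\gamma}<2$ for every $r\ge2$, where $\gamma$ is Euler's constant.

The next lemma is an elementary form of the small-ball estimates in [14, 17].

**Lemma 2.1.** *Let $h(L)=C(\sqrt{dL}+L)$ with $C$ large enough. For $L\ge1$ and fixed $i$, each of the following events has probability at most $e^{-L}$:*

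*(a) $|\langle x,\xi(i)\rangle|\le\lambda^{-D}e^{-h(L)}$, where $x$ is any fixed unit vector;*

*(b) $|\zeta_1\cdots\zeta_D|\ge\lambda^{-D}e^{h(L)}$, where the $\zeta_j$ are independent copies of $\zeta$;*

*(c) $|\log\rho(i)-\mathbb E\log\rho(i)|\ge h(L)$.*

*Proof.* The centered variables $\log(\lambda|\zeta|)$ and $\log\rho_j(l)-\mathbb E\log\rho_j(l)$ have finite moment generating functions on $[-1/2,1/2]$. These functions are therefore at most $e^{Ct^2}$ for $|t|\le1/4$. Chernoff's bound with $t=\frac14\min\{1,\sqrt{L/d}\}$ gives (b) and (c).

For (a), let $B\ne0$ have $r$ columns and let $\xi$ be uniform of norm $\sqrt r$. By rotation invariance, $\|B\xi\|^2/\|B\|^2$ is distributed as a convex combination of the squared coordinates of $\xi$. Convexity gives
$$\mathbb E\|B\xi\|^{-t}\le\|B\|^{-t}\,\mathbb E|\zeta|^{-t}.$$
Contracting $x$ one mode at a time yields $\mathbb E|\langle x,\xi(i)\rangle|^{-t}\le(\mathbb E|\zeta|^{-t})^D$. Chernoff's bound applies again. ∎

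### 2.4. Three known results

*Brascamp–Lieb inequality on $SO(n)$* [1, Proposition 9]. Let $x_1,\dots,x_n$ be the rows of a Haar matrix in $SO(n)$. For nonnegative measurable $\phi_l$,
$$\mathbb E\prod_{l=1}^n\phi_l(x_l)\le\prod_{l=1}^n\big(\mathbb E\,\phi_l(x_l)^2\big)^{1/2}.\tag{2.4}$$
In particular, this holds for the rows of $U_j$.

*Cutting lemma* [7, 16]. Consider finitely many hyperplanes in $\mathbb R^m$ with nonnegative weights, and let $0<\delta<1$. Then $\mathbb R^m$ can be covered by $O_m(\delta^{-m})$ closed, full-dimensional convex cells such that the hyperplanes meeting the interior of any one cell carry at most a fraction $\delta$ of the total weight.

*Kolmogorov–Rogozin inequality* [19]. Put $\mathcal Q(Z,h)=\sup_x\mathbb P(x\le Z\le x+h)$. For independent real variables $Z_j$ and $h\ge h_0>0$,
$$\mathcal Q\Big(\sum_jZ_j,h\Big)\le\frac{Ch}{h_0}\Big(\sum_j\big(1-\mathcal Q(Z_j,h_0)\big)\Big)^{-1/2}.\tag{2.5}$$

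## 3. The Tucker decomposition

Test tensors cause no difficulty when all entries are read. Since $\|\mathrm{fl}(\mathcal X)-\mathcal X\|\le u\|\mathcal X\|$, quasi-optimality [10] gives $\mathrm{err}\le(1+\sqrt d)u$ for the exact HOSVD of $\mathrm{fl}(\mathcal X)$. In floating-point arithmetic, a binary-tree QR reduction of a matricization has backward error $O(du)$ [18]. Together with (2.2), this gives $\mathrm{err}=O(d^2u)$. We now turn to sampling.

### 3.1. Error bounds

We first bound the error on the sampled fibers themselves. The argument follows standard lines; cf. [9, 12].

**Lemma 3.1.** *Let $Y\in\mathbb R^{n\times s}$ have rank at most $r$. Let $P$ project onto the range of the factor computed from $\mathrm{fl}(Y)$ by steps 2–4. With probability at least $1-Cd^{-2}$ over $\Omega$,*
$$\|(I-P)Y\|\le C\sqrt s\,d^2\,\nu\,\|Y\|.$$

*Proof.* We may assume $\nu\le c$. Write $Y=YVV^T$, where $V$ has $r$ orthonormal columns, and put $\Gamma=V^T\Omega$. Then $Y=Y\Omega\Gamma^\dagger V^T$ and $\mathbb E\|\Gamma^\dagger\|^2=r/(p-1)$ [12, Proposition 10.1]. By Markov's inequality, $\|\Gamma^\dagger\|\le d$ and $\|\Omega\|\le\sqrt s\,d$ with the stated probability.

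The basis computed in step 2 is within $\nu$ of an orthonormal $Q$ whose range contains that of $Y\Omega+E$, where $\|E\|\le C\nu\|Y\|\|\Omega\|$. Hence
$$\|(I-QQ^T)Y\|\le\|E\|\,\|\Gamma^\dagger\|.$$
The output of step 3 is within $\nu$ of a matrix $W$ of dominant left singular vectors of $Q^TY+E'$, where $\|E'\|\le C\nu\|Y\|$. Since $Q^TY$ has rank at most $r$, the Eckart–Young theorem gives
$$\|(I-WW^T)Q^TY\|\le2\|E'\|.$$
Finally, $\|\widehat U-QW\|\le C\nu$ and $\|(I-P)Y\|\le\|Y-\widehat UW^TQ^TY\|$. The triangle inequality completes the proof. ∎

The number $n^{d-1}$ of available fibers does not enter this bound, which confirms the mechanism suggested in [15]. To pass from the sample to the tensor, we need a lower bound on a smallest singular value. We must therefore rule out that the sampled vectors lie near a hyperplane, which may depend on the factors.

A net of hyperplanes would be exponentially large. We replace it by a small family of covering sets, an idea used for half-spaces in [4]. For $\tau>0$, a *slab* is a set
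$$\mathcal L_v=\{z\in\mathbb R^r:|\langle v,z\rangle|<\tau\},\qquad\|v\|_\infty=1.$$

**Lemma 3.2.** *Let $z$ be a random vector in $\mathbb R^r$ such that $\mathbb P(|\langle v,z\rangle|\le3\tau)\le\delta$ whenever $\|v\|_\infty=1$, where $0<\delta<1$. Then there are at most $C\delta^{-(r-1)}$ open sets, each containing $z$ with probability at most $4\delta$, such that every slab lies in one of them.*

*Proof.* Round $z$ to a lattice point $\bar z$ with $\|z-\bar z\|_1\le\tau$. Choose a finite set $\mathcal Z$ with $\mathbb P(\bar z\notin\mathcal Z)\le\delta$. Since $\mathcal L_v=\mathcal L_{-v}$, it suffices to treat each of the $r$ faces $F=\{v:v_l=1=\|v\|_\infty\}$.

In the $(r-1)$-dimensional affine space $\{v_l=1\}$, associate with $x\in\mathcal Z$ the two hyperplanes $\langle v,x\rangle=\pm2\tau$, each of weight $\mathbb P(\bar z=x)$. Omit $x$ if $\langle\cdot,x\rangle$ is constant on this space. The cutting lemma gives $C\delta^{-(r-1)}$ cells, the interior of each being met by weight at most $2\delta$.

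For a cell $\Delta$ meeting $F$, let $A_\Delta=\bigcup_{v\in\Delta\cap F}\mathcal L_v$ and fix $v_0\in\Delta\cap F$. Suppose that $z\in\mathcal L_v$ for some $v\in\Delta\cap F$, that $|\langle v_0,z\rangle|>3\tau$, and that $\bar z\in\mathcal Z$. Then
$$|\langle v,\bar z\rangle|<2\tau<|\langle v_0,\bar z\rangle|.$$
One of the hyperplanes of $\bar z$ thus strictly separates $v$ from $v_0$, so it meets the interior of $\Delta$. Hence $\mathbb P(z\in A_\Delta)\le\delta+\delta+2\delta$. ∎

**Lemma 3.3.** *Let $V\in\mathbb R^{r^D\times r}$ be fixed, with orthonormal columns, and put $z(i)=V^T\xi(i)$. Let $i^1,\dots,i^s$ be the sampled indices, where $s\ge C\log d$, and let $Z=[z(i^1),\dots,z(i^s)]$. With probability at least $1-Cd^{-2}$,*
$$\sigma_r(Z)\ge\lambda^{-d}e^{-C\sqrt{d\log d}}.$$

*Proof.* Put $\delta=d^{-4}$ and $3\tau=\lambda^{-D}e^{-h(4\log d)}$. All $z(i)$ have the same law, and by Lemma 2.1(a) this law satisfies the hypothesis of Lemma 3.2.

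Partition $[n]^D$ into *diagonals* $\{i+t(1,\dots,1)\bmod n:t\in[n]\}$. A diagonal uses every row of $U_2,\dots,U_d$ exactly once. Let $A$ be one of the sets of Lemma 3.2. Applying (2.4) to one factor after another, we obtain for each diagonal
$$\mathbb P\big(z(i)\in A\text{ for all }i\text{ on the diagonal}\big)\le(4\delta)^{n/2}.$$
Since $n\ge2r-1$, the probability that some slab contains all $n$ vectors of the diagonal is at most
$$C\delta^{-(r-1)}\delta^{n/2}\le C\delta^{1/2}=Cd^{-2}.$$
By Markov's inequality, with probability at least $1-Cd^{-2}$ this happens for at most half of the diagonals. In that case,
$$\text{every slab misses }z(i)\text{ for at least a fraction }1/(2n)\text{ of the indices }i.\tag{3.1}$$

Fix factors satisfying (3.1) and write $z_t=z(i^t)$. Suppose that $\sigma_r(Z)<\tau/r^2$. Then there is a unit vector $v$ with $|\langle v,z_t\rangle|<\tau/r^2$ for all $t$. Project the $z_t$ onto $v^\perp$, and choose among the projections a basis of maximal volume for their span. By Cramer's rule, every projection has coefficients of modulus at most 1 in this basis. Thus every $z_t$ is at distance less than $\tau/r$ from the span of $\{z_j:j\in J\}$, for one set $J\subset[s]$ of size $r-1$.

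For each $J$ of size $r-1$, choose $v_J$ orthogonal to this span, with $\|v_J\|_\infty=1$ and depending only on the draws in $J$. We have shown that all $z_t$ lie in one of the slabs $\mathcal L_{v_J}$. By (3.1), this has probability at most
$$s^{r-1}\big(1-\tfrac1{2n}\big)^{s-r+1}\le d^{-2}.$$
Sampling without repetition does not affect this estimate, because removing indices inside a slab only increases the fraction outside it. ∎

**Theorem 3.4.** *Assume (2.1), and let $C\log d\le s\le n^{d-1}$. For every core, Sub-R-HOSVD applied to the rounded test tensor satisfies*
$$\mathrm{err}\le u\,\lambda_r^{\,d}\,\exp\big(C\sqrt{d\log(sd)}\big)$$
*with probability at least $1-C/d$.*

*Proof.* Write $S^{(1)}=AV^T$, where $V$ has $r$ orthonormal columns, so that $\|A\|=\|\mathcal X\|$. By (2.3), the exact sample is $Y=U_1AZ\,\mathrm{diag}(\rho(i^t))$. Lemma 3.1 gives
$$\|(I-P_1)X^{(1)}\|=\|(I-P_1)U_1A\|\le C\sqrt s\,d^2\nu\;\frac{\max_t\rho(i^t)}{\min_t\rho(i^t)}\;\frac{\|Z\|}{\sigma_r(Z)}\;\|\mathcal X\|.$$
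Lemma 2.1(c) with $L=\log(sd^2)$ bounds the first quotient by $\exp(C\sqrt{d\log(sd)})$. Since $\mathbb E\|Z\|^2=rs$, Markov's inequality gives $\|Z\|\le\sqrt s\,d$. Lemma 3.3 bounds $\sigma_r(Z)$. Each of these estimates fails with probability at most $Cd^{-2}$. A union bound over the modes and (2.2) finish the proof. ∎

### 3.2. A lower bound for all sampling algorithms

A *sampling algorithm* reads entries of $\mathrm{fl}(\mathcal X)$ and returns $d$ matrices of size $n\times r$. It may be randomized, choose each entry after seeing the previous ones, and compute exactly at no cost.

We will plant a component that changes none of the rounded entries read. An adaptive algorithm could try to expose it by predicting entries that are very small or very close to a rounding boundary. The next two lemmas show that such entries are rare and that few entries can be predicted.

**Lemma 3.5.** *Let $g$ have a unimodal density bounded by $K\ge1$. Let $x\ne0$ and $0<\eta\le1$. The probability that $t\mapsto\mathrm{fl}(x(g+t))$ is not constant on $[-\eta u,\eta u]$ is at most $12K\sqrt\eta$.*

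*Proof.* The event $|g|\le2\sqrt\eta$ has probability at most $4K\sqrt\eta$. Outside it, only the jump points of $y\mapsto\mathrm{fl}(xy)$ with $|y|\ge\sqrt\eta$ matter. These points are at least $\Delta=u\sqrt\eta/2$ apart.

The values of the density on any $\Delta$-separated set sum to at most $2K+1/\Delta$, by monotonicity on either side of the mode. Hence $g$ is within $\eta u$ of such a jump point with probability at most $2\eta u(2K+1/\Delta)\le8K\sqrt\eta$. ∎

Let $w(i)=r^{-D/2}\xi(i)$, which is a unit vector. For a subspace $H\subset\mathbb R^{r^D}$ with orthogonal projector $\Pi_H$, put
$$\mathcal I(H)=\{i\in[n]^D:\|\Pi_Hw(i)\|^2\ge1/2\}.$$

**Lemma 3.6.** *For every $\varepsilon>0$ there is an integer $q$ such that, with probability tending to 1 as $d\to\infty$, all subspaces $H$ satisfy*
$$|\mathcal I(H)|\le(4\dim H)^q\,e^{\varepsilon d}.$$

*Proof.* The variables $\mu_j=\max_{l\ne l'}|\langle\xi_j(l),\xi_j(l')\rangle|/r$ are independent, identically distributed, and almost surely less than 1. Choose $q$ with $n\,\mathbb E\mu_j^{2q}<\varepsilon$. By the law of large numbers, with probability tending to 1, every $i$ satisfies
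$$\sum_{i'\in[n]^D}\langle w(i),w(i')\rangle^{2q}\le\prod_j(1+n\mu_j^{2q})\le e^{\varepsilon d}.$$
Let $N=|\mathcal I(H)|$. The Cauchy–Schwarz and Hölder inequalities give
$$\frac{N^2}4\le\Big\langle\Pi_H,\sum_{i\in\mathcal I(H)}w(i)w(i)^T\Big\rangle^2\le\dim H\sum_{i,i'\in\mathcal I(H)}\langle w(i),w(i')\rangle^2\le\dim H\cdot N^{2-1/q}e^{\varepsilon d/q}.$$
Solving for $N$ proves the claim. ∎

**Theorem 3.7.** *Assume (2.1). For every $\varepsilon>0$ there are $\kappa>0$ and $d_0$ with the following property. For every $d\ge d_0$, every $u$, and every sampling algorithm reading at most $e^{\kappa d}$ entries, there is a core of multilinear rank $(r,\dots,r)$ whose test tensor gives*
$$\mathrm{err}\ge c\,\alpha,\qquad\alpha:=\min\{1,\;u\,\lambda_r^{\,d}\,e^{-\varepsilon d}\},$$
*with probability at least $0.9$. If $\alpha=1$, all matricizations of the core can be taken to have condition number at most 2.*

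*Proof.* We draw the core at random and average at the end. All limits are for $d\to\infty$, uniformly in $u$ and in the algorithm.

*Step 1: the core.* Let $G\in\mathbb R^{(r-1)\times r^D}$ have independent $N(0,r^{-D})$ entries. Let $f=f_2\otimes\cdots\otimes f_d$, where the $f_j$ are independent uniform unit vectors in $\mathbb R^r$. Set
$$S^{(1)}=\begin{bmatrix}G\\\alpha f^T\end{bmatrix}.$$
The Gram matrix of $f$ and the rows of $G$ differs from $I$ by entries of mean square $O(r^{-D})$. For $j\ge2$, the same is true of the difference between $S^{(j)}S^{(j)T}$ and $\frac{r-1}rI+\alpha^2f_jf_j^T$. With probability tending to 1, the assertions on rank and conditioning therefore hold, and
$$\sigma_r(S^{(1)})\ge\alpha/2,\qquad\|\mathcal S\|\le2\sqrt r.\tag{3.2}$$

Write $U_1=[U',a]$, where $a$ is the last column. Let $\theta_l$ be the norm of row $l$ of $U'$, and put $g_l(i)=(U'G\xi(i))_l/\theta_l$. Then
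$$\mathcal X(l,i)=\rho(i)\,\theta_l\Big(g_l(i)+\frac{\alpha\,a_l\,\langle f,\xi(i)\rangle}{\theta_l}\Big).\tag{3.3}$$
Let $\mathcal X_0$ be obtained by deleting the second term in (3.3). The *reference run* is the run of the algorithm on $\mathrm{fl}(\mathcal X_0)$ with the same random choices. We may assume that it makes exactly $T=\lfloor e^{\kappa d}\rfloor$ queries, lying in the fibers $i^1,\dots,i^T$.

*Step 2: the reference run avoids rounding boundaries.* Put $\eta=e^{-\varepsilon d/2}$. Call $i$ *fragile* if, for some $l$, the function $x\mapsto\mathrm{fl}(\rho(i)\theta_l(g_l(i)+x))$ is not constant on $[-\eta u,\eta u]$.

Let $\mathcal F_t$ be generated by $U',U_2,\dots,U_d$, the random choices of the algorithm, and $G\xi(i^1),\dots,G\xi(i^t)$. Let $H_t$ be the span of $w(i^1),\dots,w(i^t)$. The index $i^t$, and hence $H_t$, is $\mathcal F_{t-1}$-measurable. By successive Gaussian conditioning, the law of $g_l(i)$ given $\mathcal F_{t-1}$ is Gaussian with variance $1-\|\Pi_{H_{t-1}}w(i)\|^2$.

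The set $\mathcal I(H_t)\setminus\mathcal I(H_{t-1})$ is thus known given $\mathcal F_{t-1}$, and for each of its elements this variance exceeds $1/2$. By Lemma 3.5, each element is fragile with conditional probability at most $12n\sqrt\eta$.

Apply Lemma 3.6 with $\varepsilon/16$, and take $\kappa<\varepsilon/(16q)$. On an $\mathcal F_0$-measurable event of probability tending to 1, we have $|\mathcal I(H_T)|\le e^{\varepsilon d/8}$. Summing over $t$, the expected number of fragile indices in $\mathcal I(H_T)$ on this event is at most $12ne^{-\varepsilon d/8}$. All queried indices belong to $\mathcal I(H_T)$. Hence, with probability tending to 1, none of them is fragile.

*Step 3: the two runs coincide.* The vector $f$ is independent of the factors and of the reference run. Given these, $\langle f,\xi(i^t)\rangle$ is a product of $D$ independent copies of $\zeta$. Apply Lemma 2.1(b) with $L=2\kappa d$, decreasing $\kappa$ if necessary. With probability tending to 1,
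$$|\langle f,\xi(i^t)\rangle|\le\lambda^{-d}e^{\varepsilon d/4}\qquad(t=1,\dots,T).\tag{3.4}$$
Also $\min_l\theta_l\ge e^{-\varepsilon d/4}$ with probability tending to 1. The second term in the parentheses of (3.3) then has modulus at most $\eta u$ at every query.

By Step 2, $\mathrm{fl}(\mathcal X)$ and $\mathrm{fl}(\mathcal X_0)$ agree at every query of the reference run. By induction, the run on $\mathrm{fl}(\mathcal X)$ makes the same queries and returns the same factors.

*Step 4: the error.* Choose a unit vector $v$ orthogonal to the range of the first factor returned by the reference run. Given $U'$ and $v$, the column $a$ is uniform on the unit sphere of $\mathrm{Range}(U')^\perp$. With $x=\|U'^Tv\|^2$, we have
$$\|U_1^Tv\|^2=x+(1-x)\beta^2\ge\beta^2,$$
where $\beta$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-r+1}$. With probability at least $0.95$, $|\beta|\ge c$. When the two runs coincide, (3.2) gives
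$$\|(I-P_1)X^{(1)}\|\ge\|v^TU_1S^{(1)}\|\ge\alpha|\beta|/2.$$
Thus, with probability at least $0.95-o(1)$, the core has the stated properties and $\mathrm{err}\ge c\alpha$. Averaging over the core completes the proof. ∎

Theorems 3.4 and 3.7 match up to a factor $e^{o(d)}$ whenever $C\log d\le s\le e^{o(d)}$. In this range Sub-R-HOSVD has the best rate of any algorithm reading $e^{o(d)}$ entries. The lower bound uses only the rounding of the input, so more accurate internal arithmetic cannot improve the rate.

### 3.3. The effect of the range-finder

The core in Theorem 3.7 is chosen adversarially. We now exhibit a smaller loss that requires no special core. The sampled fibers have very different norms, and the product $Y\Omega$ adds them together.

**Lemma 3.8.** *For every nonzero core and every $K\ge e$, the probability that two of the sampled fibers $y(i^1),\dots,y(i^s)$ have norms within a factor $K$ is at most $Cs^2(\log K)/\sqrt d$.*

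*Proof.* Consider two sampled indices $i,i'$. Except with probability $C/d$, they differ in at least $D/2$ positions. Fix such indices, and condition on all directions $\xi_j(i_j)$ and $\xi_j(i'_j)$. The fibers are almost surely nonzero. By (2.3),
$$\log\frac{\|y(i)\|}{\|y(i')\|}=\text{const}+\sum_jZ_j,\qquad Z_j=\log\frac{\rho_j(i_j)}{\rho_j(i'_j)},$$
and the $Z_j$ are conditionally independent.

If $i_j\ne i_j'$, the two rows have a joint density, so the conditional law of $Z_j$ almost surely has no atoms. Hence there is $h_0=h_0(n,r)\in(0,1]$ such that, with probability at least $1/2$ over the directions, this law satisfies $\mathcal Q(Z_j,h_0)\le1/2$. These events are independent for different $j$. Except with probability $C/d$, at least $D/8$ of them occur. Now apply (2.5) with $h=2\log K$, and sum over the pairs. ∎

**Theorem 3.9.** *Assume (2.1). For every core and every $s\ge r$, Sub-R-HOSVD applied to the rounded test tensor satisfies*
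$$\mathrm{err}\ge c\,\frac{\sigma_2(S^{(1)})}{\|\mathcal S\|}-C\nu$$
*with probability at least $0.9-Cs^2(b+\log d)/\sqrt d$.*

*Proof.* The claim is trivial unless $\nu\le c$ and $s\le d$, so we assume both. In particular, $su\le1$.

Let $y_*$ be the sampled fiber of largest norm, and let $t_*$ be its position. Write $y_*=\|y_*\|U_1x$ with a unit vector $x\in\mathbb R^r$. By (2.3), $t_*$, $\|y_*\|$, and $x$ do not depend on $U_1$. Hence $a=U_1x$ is a uniform unit vector in $\mathbb R^n$.

Take $K=50sd^3/u$. Except with probability $Cs^2(b+\log d)/\sqrt d$, the following hold:

- all other sampled fibers have norm at most $\|y_*\|/K$, by Lemma 3.8;
- all entries of $a$ have modulus at least $1/d$;
- all stored entries of $\Omega$ have modulus in $[1/d,d]$.

Consider the computation of an entry of $Y\Omega$. The rounded term with index $t_*$ has modulus at least $\|y_*\|/(4d^2)$. Every computed partial sum of the other terms has modulus at most
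$$(1+u)^{s+2}\,\frac{sd\,\|y_*\|}K<\frac u2\cdot\frac{\|y_*\|}{4d^2}.$$
Adding a number of modulus less than $u|z|/2$ to a floating-point number $z$ and rounding returns $z$. The computed sketch is therefore exactly the matrix $M_*$ of the rounded terms with index $t_*$.

Condition on everything except $U_1$, and then on $a$. This fixes $M_*$ and the matrix $Q_*$ that the QR routine computes from it. Since $n\ge r+p+2$, there is a unit vector $v$ orthogonal to $a$ and to the columns of $Q_*$. If the sketch equals $M_*$, then $\|v^T\widehat U_1\|\le C\nu$ and $\sigma_r(\widehat U_1)\ge1/2$. Consequently $\|P_1v\|\le C\nu$.

Choose a unit vector $x'\perp x$ in the span of the two dominant left singular vectors of $S^{(1)}$. Conditionally, $U_1x'$ is uniform on the unit sphere of $a^\perp$. So $|\langle v,U_1x'\rangle|\ge c$ with probability at least $0.9$. On the intersection of these events,
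$$\|(I-P_1)X^{(1)}\|\ge\|v^TU_1S^{(1)}\|-C\nu\|\mathcal S\|\ge c\,\sigma_2(S^{(1)})-C\nu\|\mathcal S\|.\qquad∎$$

Fix $s$, as in the experiments of [15], and take any sequence of cores with $\sigma_2(S^{(1)})\ge d^{-O(1)}\|\mathcal S\|$. Choosing $b$ as a small multiple of $\sqrt d$ gives $\mathrm{err}/u\ge e^{\Omega(\sqrt d)}$ with probability at least $0.8$. Thus no bound of the form $\mathrm{err}\le d^{O(1)}u$ holds for any such sequence.

For Gaussian cores this loss can be removed. By *rescaled Sub-R-HOSVD* we mean the variant that multiplies each sampled fiber by a power of two after step 1, so that its largest entry has modulus in $[1,2)$. This operation is exact and commutes with rounding.

**Theorem 3.10.** *Assume (2.1). Let the core have independent standard Gaussian entries, and let $r\le s\le n^{d-1}$. With probability at least $1-C/d$,*
$$\mathrm{err}\le u\exp\big(C\sqrt{d\log(sd)}\big)$$
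*for Sub-R-HOSVD, and $\mathrm{err}\le C(sd)^Cu$ for rescaled Sub-R-HOSVD.*

*Proof.* Each estimate below fails with probability at most $Cd^{-2}$.

By independence of the modes, two sampled indices satisfy $\mathbb E\langle w(i),w(i')\rangle^2\le Ce^{-cd}$. Hence $B=[w(i^1),\dots,w(i^r)]$ satisfies $\|B^TB-I\|\le1/2$. Given $B$, the matrix $M=S^{(1)}B$ is distributed as $\Gamma(B^TB)^{1/2}$, where $\Gamma$ is an $r\times r$ Gaussian matrix. Therefore $\sigma_r(M)\ge cd^{-2}$ and $\|M\|\le Cd$.

Let $y_1,\dots,y_s$ be the exact sampled fibers, rescaled or not. The first $r$ of them, normalized to unit length, form a matrix $U_1M'$ with $\sigma_r(M')\ge cd^{-3}$. Lemma 3.1 gives
$$\frac{\|(I-P_1)X^{(1)}\|}{\|\mathcal X\|}\le\|(I-P_1)U_1\|\le Csd^5\nu\;\frac{\max_{t\le s}\|y_t\|}{\min_{t\le r}\|y_t\|}.$$
With rescaling, the last quotient is at most $C$.

Without rescaling, $\|y_t\|=r^{D/2}\rho(i^t)\|S^{(1)}w(i^t)\|$. The last factor is at most $sd$ for all $t$ by Markov's inequality, and at least $cd^{-2}$ for $t\le r$. Lemma 2.1(c) then bounds the quotient by $\exp(C\sqrt{d\log(sd)})$. A union bound over the modes and (2.2) conclude the proof. ∎

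Rescaling changes the weights of the fibers. Theorem 3.10 justifies it for exactly low-rank data, and we make no claim about it when the tensor has a substantial tail.

## 4. The H-Tucker decomposition

The H-Tucker algorithm of [15], Sub-R-RtL-HT, computes its leaf factors by Sub-R-HOSVD. Every mode-$k$ fiber of its output lies in the range of the $k$th leaf factor, so Theorem 3.9 applies to it unchanged. The core of Theorem 3.7, however, has large hierarchical ranks. For this algorithm, bounded ranks suffice to approach the same rate.

**Theorem 4.1.** *Assume (2.1). For every $\varepsilon>0$ there are $R$, $\kappa>0$, and $d_0$ with the following property. Let $d\ge d_0$, and fix a dimension tree, a unit roundoff $u$, and a leaf sample size $r\le s\le e^{\kappa d}$. There is a core whose test tensor has all hierarchical ranks at most $R$, and on which Sub-R-RtL-HT with leaf ranks $r$ has relative error at least*
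$$c\,\min\{1,\;u\,\lambda_r^{\,d}\,e^{-\varepsilon d}\}$$
*with probability at least $0.9$. This holds however the internal nodes are processed.*

*Proof.* Number the modes so that every node of the tree is an interval. Choose an integer $m>8/\varepsilon$. Split the modes $2,\dots,d$ into consecutive blocks of length $m$, the last one possibly shorter. Let $g$ be the Kronecker product of independent uniform unit vectors, one for each block.

Take $f$, $\alpha$, and $\eta$ as in the proof of Theorem 3.7. Let the first two rows of $S^{(1)}$ be $g^T$ and $\alpha f^T$, and let the others vanish. An interval splits at most two blocks, and each contributes rank at most $r^{m/2}$. All hierarchical ranks are thus at most $R=r^m+1$.

Let $a'$ and $a$ be the first two columns of $U_1$. Then
$$\mathcal X(l,i)=\rho(i)\,\langle g,\xi(i)\rangle\Big(a'_l+\alpha\,a_l\,\frac{\langle f,\xi(i)\rangle}{\langle g,\xi(i)\rangle}\Big).\tag{4.1}$$
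For fixed $i$, the variable $\log|\langle g,\xi(i)\rangle|$ is a sum of at most $d/m+1$ independent terms. A block of length $k$ contributes mean $-\log\lambda_{r^k}>-1$. As in Lemma 2.1, Chernoff's bound gives
$$\mathbb P\big(|\langle g,\xi(i)\rangle|<e^{-\varepsilon d/4}\big)\le e^{-c_\varepsilon d}$$
for large $d$, with $c_\varepsilon>0$.

Take $\kappa$ small enough. With probability tending to 1, all indices sampled at the first leaf then satisfy both $|\langle g,\xi(i)\rangle|\ge e^{-\varepsilon d/4}$ and the bound (3.4). The second term in the parentheses of (4.1) then has modulus at most $\eta u$.

The variable $a'_l$ has a bounded unimodal density and is independent of the prefactor in (4.1). By Lemma 3.5 and a union bound, deleting the second term changes none of the rounded fibers sampled at the first leaf, except with probability $Cs\sqrt\eta+o(1)=o(1)$.

The first leaf factor therefore coincides, with probability tending to 1, with a matrix that is conditionally independent of $a$ given $a'$. Moreover, $\langle g,f\rangle\to0$ in probability. Step 4 of the proof of Theorem 3.7 now applies to the columns $[a',a]$ and the two nonzero rows of $S^{(1)}$. It gives
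$$\|(I-P_1)X^{(1)}\|\ge c\,\alpha\,\|\mathcal X\|$$
with probability at least $0.95-o(1)$. The left-hand side is a lower bound for the error of any tensor with this leaf factor. Averaging over the core finishes the proof. ∎

## 5. Conclusions

For exactly low-rank tensors with random orthonormal factors satisfying (2.1), subexponential sampling costs asymptotically $\log_2\lambda_r$ bits per mode on the worst core. Sub-R-HOSVD attains this rate, and neither adaptivity nor exact internal arithmetic improves it. On Gaussian cores with a fixed number of fibers, its range-finding step causes a separate loss of about $\sqrt d$ bits, which rescaling reduces to $O(\log d)$.

These results are asymptotic in $d$, and we have not tested them numerically. They do not conflict with the experiments of [15], where $d\le8$ and $\lambda_5^{d-1}$ is at most about 40. They show that the constant error seen there cannot persist for all orders.

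Two questions remain. The first is the exact trade-off between precision and sample size when the latter is exponential in $d$. The second is whether adaptive sampling can avoid the exponential loss for bounded hierarchical ranks, since Theorem 4.1 covers only the uniform sampling of Sub-R-RtL-HT.
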